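\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\begin{document}

\title{A Two-Column Proof of the Worst-Case Bound\\ for QR with Deviation Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the lower bound of Dessole and Marcuzzi on the smallest singular value of the leading triangular block computed by QRDM, the QR factorization with Deviation Maximization pivoting. The original argument inverts this block and estimates the inverse entry by entry. We replace that computation with one determinant of order two. The resulting bound holds under a weaker hypothesis and is stronger by a factor polynomial in the block sizes. It is attained for every block size.
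\end{abstract}

\section{Introduction}

The QR factorization with column pivoting (QRP) goes back to Businger and Golub \cite{BGo65}. It builds a triangular block $R_{11}$ one column at a time, trying to keep $\sigma_{\min}(R_{11})$ close to the corresponding singular value of the input matrix. Column orders which achieve this up to a polynomial factor always exist \cite{HPa92} and can be computed efficiently \cite{GEi96}, but the greedy order need not be one of them. Chandrasekaran and Ipsen \cite{CIp94} estimated how much a single greedy step can lose.

Dessole and Marcuzzi \cite{DMa21} proposed a block algorithm, QRDM, which selects several long and well separated columns at each step. Their main theorem \cite[Theorem 2]{DMa21} extends the estimate of \cite{CIp94} to this setting. A variant with a different constant is stated in \cite[Theorem 2]{DDM21}, where it is applied to nonnegative least squares. The only proof we know of is the one of Dessole and Marcuzzi. It writes down the inverse of the enlarged block, compares its norm with the norms of its rows, splits the rows into two families, and bounds the off-diagonal part by a triple sum of entries. It also needs Varah's bound \cite{Var75} and a lemma on the rescaling of diagonally dominant matrices.

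Here we show that no inverse is needed. We cut a singular vector of the enlarged block into its two parts and restrict the block to the plane they span. What remains is a matrix with two columns, whose Gram determinant gives the estimate. Restriction to such a plane is a familiar device for partitioned matrices, see e.g.\ the proof of \cite[Theorem 2.1]{BLe21}. Determinants of the whole selected block have long been used to analyse pivoting, see \cite{HPa92,GEi96} and, recently, \cite{Gil26}. From \cite{DMa21} we keep the plan of bounding the new diagonal block separately and then joining it to the old one.

Section \ref{sec:DM} recalls the selection rule and bounds the selected columns from below. Section \ref{sec:RRQR} describes a step of QRDM, proves the worst-case bound and shows that it is sharp. Section \ref{sec:conclusions} contains some closing comments.

\subsection{Notation}
Matrices are real and arithmetic is exact. The symbols $\mathbb{O}$ and $\mathbb{I}_k$ stand for a zero block and the identity of order $k$. We write $\Vert\cdot\Vert$ for the Euclidean norm and $\sigma_1(X)\geq\sigma_2(X)\geq\dots\geq\sigma_{\min}(X)$ for the singular values of $X$. The squared Frobenius norm $\Vert X\Vert_F^2$ is the sum of the squared column norms, and also the sum of the squared singular values. Orthogonal factors do not change singular values, and passing to a submatrix does not increase $\sigma_1$. The only other fact we use is interlacing \cite{Tho72}: if $Y$ is obtained from $X$ by deleting $p$ rows, then
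\begin{equation}
    \sigma_{p+k}(X)\leq\sigma_k(Y)
    \label{eq:interlacing}
\end{equation}
whenever both sides are defined.

\section{Column selection by Deviation Maximization}
\label{sec:DM}

Let $S$ be a nonzero matrix with largest column norm $\nu$, and fix $0<\tau\leq1$ and $\delta>0$. Deviation Maximization \cite{DMa21} first takes a column of norm $\nu$. It then scans the other columns of norm at least $\tau\nu$, and accepts one if its cosine with every column already taken is less than $\delta$ in modulus. The threshold $\delta$ enters the analysis only through the following quantity.

\begin{defn}
Let $C=(\mathbf{c}_1\ \dots\ \mathbf{c}_k)$ have nonzero columns, with cosines $\theta_{ij}=\mathbf{c}_i^T\mathbf{c}_j/(\Vert\mathbf{c}_i\Vert\Vert\mathbf{c}_j\Vert)$. The \textbf{gap} of $C$ is
\begin{equation*}
    \gamma=\min_i\Big(1-\sum_{j\neq i}|\theta_{ij}|\Big)\leq 1.
\end{equation*}
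\end{defn}

The analysis in \cite{DMa21} assumes $\delta$ so small that the selected columns have $\gamma>1-\tau^2$. We only need $\gamma>0$. The next lemma is the usual Gershgorin estimate, applied to the cosines instead of $C^TC$, as in the theory of scaled diagonal dominance \cite{BDe90}.

\begin{lem}\label{lem:gap}
If $C$ has gap $\gamma>0$ and all its columns have norm at least $\tau\nu$, then $\Vert C\mathbf{y}\Vert\geq\tau\nu\sqrt{\gamma}\,\Vert\mathbf{y}\Vert$ for every $\mathbf{y}\in\mathbb{R}^k$.
\end{lem}
\begin{proof}
Put $w_i=\Vert\mathbf{c}_i\Vert y_i$. Since $|w_iw_j|\leq(w_i^2+w_j^2)/2$ and $\theta_{ij}=\theta_{ji}$,
\begin{equation*}
    \Vert C\mathbf{y}\Vert^2=\sum_{i,j}\theta_{ij}w_iw_j
    \geq\sum_i\Big(1-\sum_{j\neq i}|\theta_{ij}|\Big)w_i^2
    \geq\gamma\,\tau^2\nu^2\Vert\mathbf{y}\Vert^2. \qedhere
\end{equation*}
\end{proof}

\section{Rank-revealing properties of QRDM}
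\label{sec:RRQR}

\subsection{One step of the factorization}

Let $A$ be an $m\times n$ matrix. After $s\geq1$ steps, QRDM has produced an upper triangular block $R_{11}^{(s)}$ of order $n_s\geq 1$ and a trailing matrix $S$ of size $(m-n_s)\times(n-n_s)$. If $S\neq\mathbb{O}$, the next step applies Deviation Maximization to $S$ and moves the $k$ selected columns, which form a matrix $C$, to the front. At this point
\begin{equation}
    Q^TA\Pi=\begin{pmatrix} R_{11}^{(s)} & B & \bar B\\ \mathbb{O} & C & \bar C\end{pmatrix},
    \qquad S=(C\ \ \bar C),
    \label{eq:step}
\end{equation}
with $Q$ orthogonal and $\Pi$ a permutation. An orthogonal transformation of the last $m-n_s$ rows then reduces $C$ to an upper triangular matrix $T$ of order $k$, followed by zero rows. Thus $\Vert T\mathbf{y}\Vert=\Vert C\mathbf{y}\Vert$ for all $\mathbf{y}$, and the new leading block, of order $n_{s+1}=n_s+k$, is
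\begin{equation*}
    R_{11}^{(s+1)}=\begin{pmatrix} R_{11}^{(s)} & B\\ \mathbb{O} & T\end{pmatrix}.
\end{equation*}
From now on $\gamma$ is the gap of $C$, $\nu$ is the largest column norm of $S$, and $\bar\sigma^{(s)}=\sigma_{\min}(R_{11}^{(s)})$.

\subsection{Worst-case bound for the leading block}

We begin with the statement to be proved. Its right-hand side is defined only for $n_{s+1}<n$.

\begin{thm}[{Dessole and Marcuzzi \cite[Theorem 2]{DMa21}}]\label{thm:DM}
If $\gamma>1-\tau^2$ and $n_{s+1}<n$, then
\begin{equation}
    \bar\sigma^{(s+1)}\geq\sigma_{n_{s+1}}(A)\,\frac{\bar\sigma^{(s)}}{\sigma_1(A)}\,
    \frac{1}{\sqrt{2(n-n_{s+1})n_{s+1}}}\,\frac{\sqrt{\gamma+\tau^2-1}}{k^2n_s}.
    \label{eq:old}
\end{equation}
\end{thm}

The following lemma takes the place of all the estimates on the inverse of $R_{11}^{(s+1)}$.

\begin{lem}\label{lem:plane}
Let $M=\begin{pmatrix}R&B\\ \mathbb{O}&T\end{pmatrix}$, with $R$ and $T$ square. Then
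\begin{equation*}
    \sigma_1(M)\,\sigma_{\min}(M)\geq\sigma_{\min}(R)\,\sigma_{\min}(T).
\end{equation*}
\end{lem}
\begin{proof}
Take a unit vector $\mathbf{z}$ with $\Vert M\mathbf{z}\Vert=\sigma_{\min}(M)$. Write its two blocks as $\alpha\mathbf{x}$ and $\beta\mathbf{y}$, where $\mathbf{x},\mathbf{y}$ are unit vectors and $\alpha^2+\beta^2=1$ (for a zero block, any unit vector will do). Consider the two-column matrix
\begin{equation*}
    N=M\begin{pmatrix}\mathbf{x}&\mathbf{0}\\ \mathbf{0}&\mathbf{y}\end{pmatrix}
     =\begin{pmatrix}R\mathbf{x}&B\mathbf{y}\\ \mathbf{0}&T\mathbf{y}\end{pmatrix}.
\end{equation*}
The factor multiplying $M$ has orthonormal columns, so $\sigma_1(N)\leq\sigma_1(M)$. Moreover $N(\alpha,\beta)^T=M\mathbf{z}$, so $\sigma_2(N)\leq\sigma_{\min}(M)$. Hence, by the Cauchy--Schwarz inequality,
\begin{align*}
    \sigma_1(M)^2\sigma_{\min}(M)^2\geq\det(N^TN)
    &=\Vert R\mathbf{x}\Vert^2\big(\Vert B\mathbf{y}\Vert^2+\Vert T\mathbf{y}\Vert^2\big)-\big((R\mathbf{x})^TB\mathbf{y}\big)^2\\
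    &\geq\Vert R\mathbf{x}\Vert^2\Vert T\mathbf{y}\Vert^2
    \geq\sigma_{\min}(R)^2\sigma_{\min}(T)^2. \qedhere
\end{align*}
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
If $\gamma>0$, then
\begin{equation}
    \bar\sigma^{(s+1)}\geq\sigma_{n_{s+1}}(A)\,\frac{\bar\sigma^{(s)}}{\sigma_1(A)}\;\tau\sqrt{\frac{\gamma\,k}{n-n_s}}.
    \label{eq:new}
\end{equation}
\end{thm}
\begin{proof}
Up to orthogonal factors, $R_{11}^{(s+1)}$ is a submatrix of $A$, so its largest singular value is at most $\sigma_1(A)$. Lemma \ref{lem:plane} and then Lemma \ref{lem:gap} give
\begin{equation*}
    \sigma_1(A)\,\bar\sigma^{(s+1)}\geq\bar\sigma^{(s)}\sigma_{\min}(T)\geq\bar\sigma^{(s)}\,\tau\nu\sqrt{\gamma}.
\end{equation*}
Deleting the first $n_s$ rows in \eqref{eq:step} leaves $(\mathbb{O}\ \ S)$, so by \eqref{eq:interlacing}
\begin{equation*}
    k\,\sigma_{n_{s+1}}(A)^2\leq k\,\sigma_k(S)^2\leq\Vert S\Vert_F^2\leq(n-n_s)\,\nu^2.
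\end{equation*}
Inserting this lower bound for $\nu$ in the first display yields \eqref{eq:new}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:DM}]
Here $\gamma>1-\tau^2\geq0$, so \eqref{eq:new} holds. Since $(1-\gamma)(1-\tau^2)\geq0$ and $n-n_{s+1}\geq1$, we have
\begin{equation}
    \tau^2\gamma\geq\gamma+\tau^2-1,
    \qquad
    \frac{n-n_s}{k}=1+\frac{n-n_{s+1}}{k}\leq2(n-n_{s+1}).
    \label{eq:compare}
\end{equation}
Therefore the right-hand side of \eqref{eq:new} is at least that of \eqref{eq:old} multiplied by $k^2n_s\sqrt{n_{s+1}}\geq1$.
\end{proof}

\begin{rem}
The last step of the proof in \cite{DMa21} invokes a lemma containing $n-n_{s+1}+1$, while its conclusion has $n-n_{s+1}$. The argument above establishes \eqref{eq:old} exactly as printed.
\end{rem}

\begin{rem}
Two related bounds follow as well. If $\tau<1$ and $(k-1)\delta\leq\tau$, then $\gamma\geq1-\tau$. In this case \eqref{eq:new} and the second inequality in \eqref{eq:compare} give \eqref{eq:old} with $\tau\sqrt{1-\tau}$ in place of $\sqrt{\gamma+\tau^2-1}$, which is the constant appearing in \cite[Theorem 2]{DDM21}. For QRP we have $k=\tau=\gamma=1$ and $n_s=s$, and the same proof gives
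\begin{equation*}
    \bar\sigma^{(s+1)}\geq\sigma_{s+1}(A)\,\frac{\bar\sigma^{(s)}}{\sigma_1(A)}\,\frac{1}{\sqrt{n-s}}.
\end{equation*}
This is the estimate of \cite{CIp94}, in the form quoted in \cite[Theorem 1]{DMa21}, improved by the factor $\sqrt{2(s+1)}$.
\end{rem}

\subsection{Sharpness of the bound}

Fix integers $p,k\geq1$ and $\ell\geq2$, and let
\begin{equation*}
    A=\begin{pmatrix}\sqrt{\ell}\,\mathbb{I}_p&\mathbb{O}&\cdots&\mathbb{O}\\
    \mathbb{O}&\mathbb{I}_k&\cdots&\mathbb{I}_k\end{pmatrix},
\end{equation*}
with $\ell$ copies of $\mathbb{I}_k$. Since $AA^T=\ell\,\mathbb{I}_{p+k}$, all the singular values of $A$ equal $\sqrt{\ell}$. Run QRDM with $\ell^{-1/2}<\tau\leq1$ and $0<\delta\leq1$. The first step selects the first $p$ columns, and the second selects one copy of each column of $\mathbb{I}_k$. Hence $\bar\sigma^{(1)}=\sqrt{\ell}$, $\bar\sigma^{(2)}=1$, $\gamma=1$ and $n-n_1=k\ell$. For $s=1$, inequality \eqref{eq:new} reads $1\geq\tau$, with equality at $\tau=1$. So the factor $\sqrt{k/(n-n_s)}$ is best possible for all these dimensions.

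\section{Conclusions}
\label{sec:conclusions}

We have derived the worst-case bound for QRDM, in a stronger form, from a Gershgorin estimate, one use of interlacing and a determinant of order two. Lemma \ref{lem:plane} is elementary and may well be known as a matrix inequality; our contribution is to use it in place of the analysis of the inverse. It does not depend on how the columns are chosen, so it applies to any block pivoting rule for which $\sigma_{\min}(T)$ can be bounded from below. Like \eqref{eq:old}, the new bound concerns a single step, and the losses of successive steps may still accumulate.

\begin{thebibliography}{99}

\bibitem{BDe90}
J.~Barlow and J.~Demmel.
Computing accurate eigensystems of scaled diagonally dominant matrices.
\emph{SIAM J. Numer. Anal.}, 27(3):762--791, 1990.

\bibitem{BLe21}
J.-C.~Bourin and E.-Y.~Lee.
Eigenvalue inequalities for positive block matrices with the inradius of the numerical range.
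arXiv:2111.15180, 2021.

\bibitem{BGo65}
P.~Businger and G.~H.~Golub.
Linear least squares solutions by Householder transformations.
\emph{Numer. Math.}, 7(3):269--276, 1965.

\bibitem{CIp94}
S.~Chandrasekaran and I.~C.~F.~Ipsen.
On rank-revealing factorisations.
\emph{SIAM J. Matrix Anal. Appl.}, 15(2):592--622, 1994.

\bibitem{DDM21}
M.~Dessole, M.~Dell'Orto, and F.~Marcuzzi.
The Lawson-Hanson algorithm with Deviation Maximization: finite convergence and sparse recovery.
arXiv:2108.05345, 2021.

\bibitem{DMa21}
M.~Dessole and F.~Marcuzzi.
Deviation Maximization for rank-revealing QR factorizations.
arXiv:2106.03138, version of June 2021.

\bibitem{Gil26}
M.~A.~Gilles.
Convergence rates for pivoted QR and LU.
arXiv:2607.26863, 2026.

\bibitem{GEi96}
M.~Gu and S.~C.~Eisenstat.
Efficient algorithms for computing a strong rank-revealing QR factorization.
\emph{SIAM J. Sci. Comput.}, 17(4):848--869, 1996.

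\bibitem{HPa92}
Y.~P.~Hong and C.-T.~Pan.
Rank-revealing QR factorizations and the singular value decomposition.
\emph{Math. Comp.}, 58(197):213--232, 1992.

\bibitem{Tho72}
R.~C.~Thompson.
Principal submatrices IX: Interlacing inequalities for singular values of submatrices.
\emph{Linear Algebra Appl.}, 5(1):1--12, 1972.

\bibitem{Var75}
J.~M.~Varah.
A lower bound for the smallest singular value of a matrix.
\emph{Linear Algebra Appl.}, 11(1):3--5, 1975.

\end{thebibliography}

\end{document}
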